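\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{Strong laws for the linear fractional stable motion\\ and Diophantine approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the almost sure behaviour of high frequency statistics of a symmetric linear fractional stable motion, when one path is observed on the grids $\{i/n: 0\le i\le n\}$. For non-negative test functions which, near infinity, are bounded or increase with $|x|$, we give a necessary and sufficient condition for the strong law of large numbers. For the power variation of order $p$ it reads $-1/2<p<\alpha/(2-\min\{1,\alpha H\})$, whereas the weak law holds for $-1<p<\alpha$. When $H<1/\alpha$ and $0<p<\alpha$, the only obstruction comes from good rational approximations of the jump times of the driving process. In this range we characterise, by an arithmetic criterion, all sequences of sample sizes along which the strong law holds. If moreover $p\ge\alpha/(2-\alpha H)$, the law can hold along $(n_j)$ and fail along $(n_j+1)$. For these powers we also find the almost sure asymptotic number of exceptional sample sizes, and we show that the ratio estimator of $H$, although consistent, has the whole interval $[0,H]$ as its set of limit points.
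\end{abstract}

\section{Introduction}\label{sec1}

The linear fractional stable motion is the standard model that combines self-similarity, dependent increments and heavy tails. It is given by
\begin{equation}\label{lfsm}
X_t=\int_{\R}\left\{(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\right\}dL_s,
\end{equation}
where $L$ is a symmetric $\alpha$-stable L\'evy motion with scale $\sigma>0$, $\alpha\in(0,2)$, $H\in(0,1)$, and $x_+^a=0$ for $x\le0$. Most estimators of $(\sigma,\alpha,H)$ are built from averages of a function of the increments of $X$. The weak limit theory for such averages was developed in \cite{BLP,BHP,PTA}, and it has been applied to estimation in \cite{DI,LP,MOP,MP}, among others.

Mazur, Otryakhin and Podolskij \cite{MOP} treat low frequency data $(X_i)_{i\le n}$ and high frequency data $(X_{i/n})_{i\le n}$ side by side, including the case $H<1/\alpha$, in which $X$ is unbounded to the right of every jump of $L$. For fixed $n$ the two samples have the same law up to the factor $n^H$. Nevertheless, their laws of large numbers are almost sure at low frequency and only in probability at high frequency. We ask whether this difference is real. If one path is sampled more and more finely, does the estimator converge to the true value?

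Self-similarity gives no answer, since the question concerns the joint law over all $n$. The high frequency ergodic type theorems of \cite{BLP,BHP,MOP} give convergence in probability. The almost sure results that we know for this kind of model use dyadic scales \cite{AH,BCI}. Non-nested partitions are covered by Hudson and Mason \cite{HM} for L\'evy processes, but for powers above the Blumenthal--Getoor index, where the limit is a sum over jumps. For fractional Brownian motion, almost sure convergence of the $1/H$-variation holds even uniformly over shifted grids \cite{C}. In our setting the deviation probabilities of the $p$th power variation are not summable once $p\ge\alpha/2$, so a direct Borel--Cantelli argument cannot go beyond that value.

We show that the true threshold for positive powers is
\begin{equation}\label{pstar}
p^\star=\frac{\alpha}{2-\min\{1,\alpha H\}}\in(\alpha/2,\alpha].
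\end{equation}
The reason is as follows. When $H<1/\alpha$, a jump of $L$ at time $T$ produces a huge increment whenever a grid point $i/n$ falls just to the right of $T$. Almost every $T$ is approached within distance $n^{-2}$ infinitely often, and for $p\ge p^\star$ the closest approaches dominate the whole sum. We prove that for $0<p<\alpha$ nothing else can go wrong. This leads to an exact criterion for general test functions, to a description of all good sequences of sample sizes, and to a count of the bad sample sizes.

The mechanism has a classical counterpart in the almost everywhere convergence of shifted Riemann sums. There Ursell \cite{U} used power singularities to obtain divergence, and Rudin \cite{R} showed that the answer can differ between $(n_j)$ and $(n_j+1)$. Our main number theoretic input is the theorem of Koukoulopoulos and Maynard \cite{KM}. We also use Schmidt's truncation of common divisors \cite{S}, the idea of the counterexample of Duffin and Schaeffer \cite{DS}, and the martingale decomposition of Ho and Hsing \cite{HH}.

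Section \ref{sec2} contains the limit theorems and Section \ref{sec3} their statistical consequences. The proofs are given in Section \ref{sec4}.

\section{Almost sure asymptotic results}\label{sec2}

\subsection{Notation and the weak law}

Fix $k,r\in\N$. Following \cite{MOP}, we consider the normalised $k$th order increments and their averages
\[
Y_{n,i}=n^H\sum_{l=0}^k(-1)^l\binom kl X_{(i-rl)/n},\qquad
V_n(f)=V_n(f;r)=\frac1n\sum_{i=rk}^nf(Y_{n,i}).
\]
Only rational times occur, so the choice of a version of $X$ is irrelevant. Each $Y_{n,i}$ has the law of a fixed symmetric $\alpha$-stable variable $Y$. By self-similarity and the ergodic theorem, $V_n(f)\to\E[f(Y)]$ in probability whenever $\E|f(Y)|<\infty$; see \cite[Section 2.2]{MOP}. For $f_p(x)=|x|^p1_{\{x\ne0\}}$ this covers $-1<p<\alpha$. We write $\E|Y|^p=r^{pH}m_{p,k}$, where $m_{p,k}$ does not depend on $r$. When $H<1/\alpha$ we set
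\[
\kappa=\frac1{1-\alpha H}\in(1,\infty).
\]

\subsection{The strong law of large numbers}

\begin{theo}\label{th1}
Let $f:\R\to[0,\infty)$ be measurable. Assume that, outside a compact interval, $f$ is either bounded or a non-decreasing function of $|x|$. Consider the conditions

\noindent (a) $f$ is locally square integrable;

\noindent (b) if $H\ge1/\alpha$ then $\E[f(Y)]<\infty$, and if $H<1/\alpha$ then
\begin{equation}\label{crit}
\sum_{n=1}^\infty\big(n\,\PP(f(Y)>n)\big)^{\kappa}<\infty .
\end{equation}
If both hold, then $V_n(f)\to\E[f(Y)]<\infty$ almost surely. Otherwise $\limsup_nV_n(f)=\infty$ almost surely. In particular, $V_n(f_p)$ has a finite almost sure limit if and only if $-1/2<p<p^\star$.
\end{theo}

With exponent $1$ in place of $\kappa$, condition \eqref{crit} would be the second moment condition of Hsu, Robbins and Erd\H os \cite{HR,E49}, which governs arrays of independent variables. With $q=2-\alpha H$, condition \eqref{crit} says that $f(Y)$ lies in the Lorentz space $L^{q,q'}$, where $1/q+1/q'=1$. As $H$ decreases from $1/\alpha$ to $0$, the required order of integrability thus moves from Kolmogorov's value $1$ to the value $2$. The criterion does not depend on $k$ or $r$.

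\subsection{Arbitrary sequences of sample sizes}

In the rest of this section $H<1/\alpha$, and $\cN$ is an infinite subset of $\N$. Let $\varphi$ be Euler's totient function. For $\psi:\N\to[0,\infty)$ we define Catlin's series
\[
\cC(\psi)=\sum_{q=1}^\infty\varphi(q)\sup_{n:\,q|n}\frac{\psi(n)}n .
\]
Since $\sum_{q|n}\varphi(q)=n$, we have
\begin{equation}\label{sandwich}
\sum_n\frac{\varphi(n)}n\psi(n)\le\cC(\psi)\le\sum_n\psi(n).
\end{equation}
We start with a zero-infinity law for the largest increment. It needs no regularity of the norming sequence.

\begin{theo}\label{th2}
Let $H<1/\alpha$ and $u_n>0$ for $n\in\cN$. Put $\psi(n)=(nu_n^{-\alpha})^\kappa$ on $\cN$ and $\psi(n)=0$ elsewhere. Then, almost surely,
\[
\limsup_{n\in\cN}\ u_n^{-1}\max_{rk\le i\le n}|Y_{n,i}|=
\begin{cases}0&\text{if }\cC(\psi)<\infty,\\ \infty&\text{if }\cC(\psi)=\infty.\end{cases}
\]
\end{theo}

Let $(T_m,z_m)_{m\ge1}$ be the times and sizes of the jumps of $L$ in $(0,1)$, ordered by decreasing $|z_m|$. We introduce
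\[
\delta_n(T)=\lceil nT\rceil-nT,\qquad y_n(T,z)=z\,n^{1/\alpha}\delta_n(T)^{H-1/\alpha},\qquad y_{n,m}=y_n(T_m,z_m).
\]
For $0<p<\alpha$ we fix any $\tau\in(p/\alpha,1)$ and set
\[
J_n=\frac1n\sum_m|y_{n,m}|^p1_{\{|y_{n,m}|^p>n^\tau\}},\qquad
b_{p,k}=\sum_{l=0}^k\binom kl^p,\qquad \beta=\kappa\Big(\frac\alpha p-1\Big).
\]
Note that $\beta\le1$ exactly when $p\ge p^\star$. We write $\cC_\beta(\cN)$ for $\cC(\psi)$ with $\psi(n)=n^{-\beta}1_{\cN}(n)$.

\begin{theo}\label{th3}
Let $H<1/\alpha$ and $0<p<\alpha$.

\noindent (i) Almost surely, as $n\to\infty$,
\begin{equation}\label{expansion}
V_n(f_p;r)=r^{pH}m_{p,k}+b_{p,k}J_n+o(1+J_n).
\end{equation}
(ii) If $\cC_\beta(\cN)<\infty$, then $V_n(f_p;r)\to r^{pH}m_{p,k}$ almost surely along $\cN$. Otherwise $\limsup_{n\in\cN}V_n(f_p;r)=\infty$ almost surely.
\end{theo}

The criterion in (ii) cannot be expressed through the growth rate of the sample sizes. One extra grid point at each stage may destroy the strong law.

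\begin{prop}\label{prop1}
Let $H<1/\alpha$ and $p^\star\le p<\alpha$. There is a deterministic increasing sequence $(n_j)$ such that, almost surely,
\[
V_{n_j}(f_p;r)\to r^{pH}m_{p,k}\qquad\text{and}\qquad\limsup_jV_{n_j+1}(f_p;r)=\infty.
\]
\end{prop}

\subsection{The number of exceptional sample sizes}

Our last probabilistic result tells how often the strong law is violated. Define
\[
\Psi(N)=\sum_{n\le N}n^{-\beta},\qquad S=\sum_m|z_m|^{\alpha\kappa}.
\]
The variable $S$ is finite and positive, and it has a stable law of index $1-\alpha H$.

\begin{theo}\label{th4}
Let $H<1/\alpha$ and $p^\star\le p<\alpha$. Almost surely, for all $x>0$,
\[
\lim_{N\to\infty}\frac{\#\{n\le N:\ V_n(f_p;r)-r^{pH}m_{p,k}>x\}}{\Psi(N)}
=\Big(\frac{b_{p,k}}x\Big)^{\alpha\kappa/p}S .
\]
\end{theo}

The count is of order $\log N$ for $p=p^\star$ and of order $N^{1-\beta}$ for $p>p^\star$.

\begin{rem}\rm
The marginal laws predict a different order. By symmetry of the most recent part of the noise, the conditional probability of $\{|Y_{n,i}|>u\}$ given the past up to time $(i-1)/n$ is at least $cu^{-\alpha}$ for $u\ge1$. Hence the event counted in Theorem \ref{th4} has probability at least $c_xn^{1-\alpha/p}=c_xn^{-\beta/\kappa}$ for large $n$, whenever $0<p<\alpha$. Its frequency along one path is the much smaller $n^{-\beta}$. For $\alpha/2\le p<p^\star$ the total number of exceptional sample sizes is finite but has infinite mean. \qed
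\end{rem}

\section{Statistical inference from a single path}\label{sec3}

The high frequency estimator of $H$ in \cite{MOP} is
\[
\widehat H_n=\frac1p\log_2\frac{V_n(f_p;2)}{V_n(f_p;1)},\qquad p\in(-1,\alpha)\setminus\{0\}.
\]
The unknown factor $n^H$ cancels, and $\widehat H_n\to H$ in probability.

\begin{theo}\label{th5}
Let $k\ge1$. The following statements hold almost surely.

\noindent (i) If $-1/2<p<p^\star$ and $p\ne0$, then $\widehat H_n\to H$. If $-1/2<p<0$, then $\widehat H_n-H=O(n^{-\epsilon})$ for some $\epsilon>0$.

\noindent (ii) Let $H<1/\alpha$ and $0<p<\alpha$. If $\cC_\beta(\cN)<\infty$, then $\widehat H_n\to H$ along $\cN$. Otherwise $\liminf_{n\in\cN}\widehat H_n=0$.

\noindent (iii) Let $H<1/\alpha$ and $p^\star\le p<\alpha$. The set of limit points of $(\widehat H_n)$ is $[0,H]$, and for all $v\in(0,H)$
\[
\frac{\#\{n\le N:\ \widehat H_n<v\}}{\Psi(N)}\to
\left(\frac{b_{p,k}\,(2^{pv}-1)}{m_{p,k}\,(2^{pH}-2^{pv})}\right)^{\alpha\kappa/p}S .
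\]
\end{theo}

For example, let $\alpha>1$. The estimator based on absolute increments ($p=1$) is always consistent, but it is strongly consistent if and only if $\alpha(1+H)>2$. Raising the order $k$, which restores the central limit theorem for small powers, has no effect on this condition.

\begin{rem}\rm
The joint estimator of $(\sigma,\alpha,H)$ in \cite[Section 4.2]{MOP} uses two powers in $(-1/2,0)$. For fixed $k$ it is a function, continuous at the limit, of $\widehat H_n$ and of the two plug-in statistics $n^{p(\widehat H_n-H)}V_n(f_p;1)$. It converges almost surely by Theorems \ref{th1} and \ref{th5}(i). The data-driven order $k$ used there is $2+\lfloor1/\widehat\alpha\rfloor$ for an estimator $\widehat\alpha$ of this type, so it is eventually bounded. Hence the two-step estimator is strongly consistent for all parameter values. \qed
\end{rem}

\section{Proofs}\label{sec4}

The letters $C,c$ denote positive constants whose values may vary. The symbols $O$ and $o$ refer to almost sure bounds, with possibly random constants. We always assume $n>rk+1$.

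\subsection{Preliminaries}

Put $d=H-1/\alpha$ and $\gamma=k-d$, so that $\gamma-1/\alpha=k-H>0$. The process $L^n_s=n^{1/\alpha}L_{s/n}$ has the law of $L$, and
\[
Y_{n,i}=\int h(i-s)\,dL^n_s,\qquad h(x)=\sum_{l=0}^k(-1)^l\binom kl(x-rl)_+^{d}.
\]
By Taylor's formula, $|h(x)|\le Cx^{-\gamma}$ and $|h'(x)|\le Cx^{-\gamma-1}$ for $x\ge rk+1$. Let $\cF_{n,j}$ be generated by the increments of $L^n$ on $(-\infty,j]$, and set
\[
\zeta_{n,j}=\int_{j-1}^j(j-s)^{d}\,dL^n_s,\qquad \omega_{n,j}=\sup_{s,t\in[j-1,j]}|L^n_s-L^n_t|.
\]
For fixed $n$ these pairs are independent copies of a pair $(\zeta,\omega)$ whose law is free of $n$. Both $|\zeta|$ and, by L\'evy's inequality, $\omega$ have tails bounded by $Cx^{-\alpha}$.

Let $\mathcal G$ be the class of non-decreasing functions of $|x|$ that vanish on $[-1,1]$. Since $\PP(|Y|>x)\ge cx^{-\alpha}$ for $x\ge1$, we have
\begin{equation}\label{tail}
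\PP(g(\lambda\zeta)>t)+\PP(g(\lambda\omega)>t)\le C\lambda^\alpha\,\PP(g(Y)>t),\qquad g\in\mathcal G,\ \lambda,t>0.
\end{equation}
With $L^*_t=\sup_{|s|\le t}|L_s|$ we have $L_t^*=O(t^{1/\alpha+\epsilon})$ as $t\to\infty$ for every $\epsilon>0$. Hence $\Lambda=\int_1^\infty L_t^*\,t^{-\gamma-1}dt$ is finite almost surely.

We split off the singular part of the kernel by writing
\[
Y_{n,i}=Z_{n,i}+U_{n,i},\qquad Z_{n,i}=1_{\{d<0\}}\sum_{l=0}^k(-1)^l\binom kl\zeta_{n,i-rl}.
\]
Then $U_{n,i}=\int\widetilde h(i-s)\,dL^n_s$, where $\widetilde h$ has bounded variation and equals $h$ on $(rk+1,\infty)$. Integration by parts gives
\begin{equation}\label{parts}
|U_{n,i}|\le\int_{[0,n]}|L^n_i-L^n_{i-x}|\,|d\widetilde h|(x)+C\Lambda n^{H-k}.
\end{equation}
In particular,
\begin{equation}\label{maxU}
\max_{rk\le i\le n}|U_{n,i}|=O(n^{1/\alpha}).
\end{equation}

The first lemma makes no assumption on the dependence between rows.

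\begin{lem}\label{lem1}
Let $a\in(1,2]$ and $\rho>1/a$. For each $n$ let $(D_{n,j})_{|j|\le n}$ be martingale differences for $(\cF_{n,j})$ with $\E[|D_{n,j}|^a|\cF_{n,j-1}]\le C$. There is an integer $K$ such that, almost surely for all large $n$, at most $K$ of the $|D_{n,j}|$ exceed $n^\rho$, and
\[
\Big|\sum_jD_{n,j}1_{\{|D_{n,j}|\le n^\rho\}}\Big|\le2n^\rho\log n .
\]
\end{lem}

\begin{proof}
By successive conditioning, the probability of at least $K$ exceedances is at most $(Cn^{1-a\rho})^K$. This is summable for large $K$. For $D'_j=n^{-\rho}D_{n,j}1_{\{|D_{n,j}|\le n^\rho\}}$, the conditional mean and second moment are bounded in modulus by $Cn^{-a\rho}$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E\exp(\pm\sum_jD'_j)\le C$. Thus $\PP(|\sum_jD_j'|>2\log n)\le Cn^{-2}$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{lem}\label{lem2}
Let $f$ be the sum of a bounded measurable function and a function in $L^2(\R)$. For some $\epsilon>0$,
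\[
V_n(f)-\E[f(Y)]=O\Big(n^{-\epsilon}+n^{-1}\max_{rk\le i\le n}|f(Y_{n,i})|\Big)=o(1).
\]
\end{lem}

\begin{proof}
Since $\E[f(Y)^2]<\infty$, the series $\sum_nn\PP(|f(Y)|>\lambda n)$ converges for all $\lambda>0$. This gives the second equality.

The density of $\zeta$ and its derivative are bounded and integrable. So $F(y)=\E[f(y+\zeta)]$ is bounded and Lipschitz, and $\sup_y\E[f(y+\zeta)^2]<\infty$. The variable $Y'_i=Y_{n,i}-\zeta_{n,i}$ is $\cF_{n,i-1}$-measurable. Lemma \ref{lem1} with $a=2$ yields
\[
\sum_i\big(f(Y_{n,i})-F(Y_i')\big)=O\Big(n^{2/3}\log n+\max_i|f(Y_{n,i})|\Big).
\]

As $\alpha\gamma>1$, we can choose $\eta$ with $1/(2\gamma)<\eta<\min\{\alpha/2,1/\gamma\}$. Then $|F(x)-F(y)|\le C|x-y|^\eta$. For $-n<j\le n$ put
\[
D_j=\sum_{i=rk}^n\Big(\E[F(Y_i')|\cF_{n,j}]-\E[F(Y_i')|\cF_{n,j-1}]\Big).
\]
The $i$th summand is bounded, and it vanishes for $i\le j$. Its modulus is also at most $C(|\xi|^\eta+\E|\xi|^\eta)$, where $\xi=\int_{j-1}^jh(i-s)\,dL^n_s$. For $i-j>rk$, integration by parts gives $|\xi|\le C(i-j)^{-\gamma}\omega_{n,j}$. Therefore
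\[
|D_j|\le Cn^{1-\gamma\eta}(1+\omega_{n,j}^\eta).
\]
We apply Lemma \ref{lem1} to $n^{\gamma\eta-1}D_j$ with $a=2$ and $\rho\in(1/2,\gamma\eta)$. Eventually there are no exceedances, because $\omega_{n,j}\le2n^{1/\alpha}L_1^*$ and $\eta/\alpha<1/2$. Hence $\sum_jD_j=O(n^{1-\gamma\eta+\rho}\log n)$.

Finally, let $R_i=\int_{-\infty}^{-n}h(i-s)\,dL^n_s$. Its scale is at most $Cn^{H-k}$, and $|R_i|\le C\Lambda n^{H-k}$ by integration by parts. Thus, uniformly in $i$,
\[
\big|\E[F(Y_i')|\cF_{n,-n}]-\E[f(Y)]\big|\le C(|R_i|^\eta+\E|R_i|^\eta)=O(n^{-\eta(k-H)}).
\]
Adding the three estimates proves the lemma.
\end{proof}

The next lemma provides uniform integrability along a path.

\begin{lem}\label{lem3}
There is a constant $C$ such that the following holds for every $g\in\mathcal G$ with $\E[g(Y)]<\infty$.

\noindent (i) If $d\ge0$, then $\limsup_nV_n(g)\le C\,\E[g(Y)]$ almost surely.

\noindent (ii) Let $d<0$ and $\E[g(Y)^a]<\infty$ for some $a\in(1,2]$. Let $\mathcal J_n\subset\{0,\dots,n\}$ be random sets such that $\max_{0\le j\le n,\,j\notin\mathcal J_n}g(2^{k+1}\zeta_{n,j})=o(n)$, and put $\mathcal I_n=\mathcal J_n+\{0,r,\dots,rk\}$. Then, almost surely,
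\[
\limsup_n\frac1n\sum_{rk\le i\le n,\ i\notin\mathcal I_n}g(Y_{n,i})\le C\,\E[g(Y)].
\]
\end{lem}

\begin{proof}
We first show that, for either sign of $d$,
\begin{equation}\label{UI}
\limsup_n\frac1n\sum_ig(2U_{n,i})\le C\,\E[g(Y)].
\end{equation}
Let $2^M\le n<2^{M+1}$ and $j_m=\lceil2^mi/n\rceil$ for $0\le m\le M$. For $0\le x\le n2^{-m}$,
\[
|L^n_i-L^n_{i-x}|\le(n2^{-m})^{1/\alpha}\big(\omega_{2^m,j_m}+\omega_{2^m,j_m-1}\big).
\]
Split the integral in \eqref{parts} at the points $n2^{-m}$ and use $|d\widetilde h|([x,\infty))\le C(1+x)^{-\gamma}$. With $w=2^{-(k-H)/2}<1$ we obtain, uniformly in $i$,
\begin{align*}
|U_{n,i}|&\le C\sum_{m=0}^Mw^{2(M-m)}\big(\omega_{2^m,j_m}+\omega_{2^m,j_m-1}\big)+o(1)\\
&\le C_1\max_{m\le M}\ \max_{j\in\{j_m-1,j_m\}}w^{M-m}\omega_{2^m,j}+o(1).
\end{align*}
Define
\[
G(x)=\sum_{l\ge0}w^{-l\alpha/2}g(4C_1w^lx),\qquad A_m=2^{-m}\sum_{j=0}^{2^m}G(\omega_{2^m,j}).
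\]
By \eqref{tail}, $\E[G(\omega)]\le C\,\E[g(Y)]$. We have $g(x+y)\le g(2x)+g(2y)$, and $g$ vanishes near $0$. Each value of $j_m$ arises from at most $2n2^{-m}$ indices $i$. For large $n$ it follows that
\[
\frac1n\sum_ig(2U_{n,i})\le4\sum_{m=0}^Mw^{(M-m)\alpha/2}A_m .
\]
The series $\sum_m2^m\PP(G(\omega)>2^m)$ and $\sum_m2^{-m}\E[G(\omega)^21_{\{G(\omega)\le2^m\}}]$ converge. Truncation, Chebyshev's inequality and the Borel--Cantelli lemma therefore give $A_m\to\E[G(\omega)]$ almost surely. This proves \eqref{UI}, and hence (i).

In case (ii) we use
\[
g(Y_{n,i})\le g(2U_{n,i})+\sum_{l=0}^kg(2^{k+1}\zeta_{n,i-rl}).
\]
By \eqref{tail}, Lemma \ref{lem1} applies to the centred variables $g(2^{k+1}\zeta_{n,j})$, $0\le j\le n$, with some $\rho<1$. After deleting at most $K$ indices, the sum of the uncentred variables is thus at most $n\E[g(2^{k+1}\zeta)]+o(n)$. Each deleted index outside $\mathcal J_n$ contributes $o(n)$ by assumption. Now \eqref{tail} and \eqref{UI} give the claim.
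\end{proof}

Let $d<0$. A jump $(T,z)$ of $L$ contributes $y_n(T,z)$ to $\zeta_{n,j}$, where $j=\lceil nT\rceil$. We call $j$ the cell of the jump. For fixed $n$, the contributions to the different cells form independent Poisson processes with intensity $c|y|^{-1-\alpha}dy$, which is the L\'evy measure of $\zeta$. Let $\zeta_{n,j}(u)$ be $\zeta_{n,j}$ minus the sum of its contributions of modulus greater than $u$.

\begin{lem}\label{lem4}
Let $d<0$, and let $u_n\ge n^{1/\alpha}$ be deterministic. Almost surely, $\max_{0\le j\le n}|\zeta_{n,j}(u_n)|\le8u_n$ for all large $n$.
\end{lem}

\begin{proof}
For $\lambda=\log n/(2u_n)$ we have
\[
\log\E\, e^{\pm\lambda\zeta_{n,j}(u_n)}=c\int_{|y|\le u_n}\frac{\cosh(\lambda y)-1}{|y|^{1+\alpha}}\,dy
\le C\lambda^2e^{\lambda u_n}u_n^{2-\alpha}\le C .
\]
So $\PP(|\zeta_{n,j}(u_n)|>8u_n)\le Cn^{-4}$, which is summable over $j$ and $n$.
\end{proof}

We will repeatedly use two facts about the jumps of $L$ in a bounded interval. Given their sizes, their times are independent and uniform. Moreover, the sum of the $\alpha\kappa$th powers of their moduli is finite, because $\kappa>1$. Note also that $1/|d|=\alpha\kappa$, so that
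\begin{equation}\label{dioph}
|y_n(T,z)|>u\quad\Longleftrightarrow\quad\delta_n(T)<|z|^{\alpha\kappa}(nu^{-\alpha})^\kappa .
\end{equation}

\subsection{Proof of Theorem \ref{th2}}

\subsubsection{The convergent case}

Let $\cC(\psi)<\infty$. Then $\psi(n)/n\to0$ by \eqref{sandwich}. Dominated convergence gives $\psi(n)=\sum_{q|n}\varphi(q)\psi(n)/n\to0$, that is, $n^{1/\alpha}=o(u_n)$.

Put $\ell(q)=\sup_{q|n}\psi(n)/n$. Consider the pairs formed by a jump $(T,z)$ in $(-1,1)$ and a reduced fraction $a/q\in[0,1]$ such that
\[
0<a/q-T<|z|^{\alpha\kappa}\ell(q).
\]
Given the jump sizes, their expected number is at most $C\,\cC(\psi)\sum|z|^{\alpha\kappa}$. So there are finitely many such pairs.

Suppose that a jump in one of the cells $0,\dots,n$ has $|y_n(T,z)|>u_n$. By \eqref{dioph}, the fraction $\lceil nT\rceil/n$, written in lowest terms as $a/q$, satisfies $0<a/q-T<|z|^{\alpha\kappa}\psi(n)/n$. It therefore yields one of our pairs. Since $\psi(n)/n\to0$, each pair serves only finitely many $n$. Hence eventually no contribution exceeds $u_n$.

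The same argument applies to $\epsilon u_n$ for every $\epsilon>0$. Lemma \ref{lem4} now gives
\begin{equation}\label{maxzeta}
\max_m|y_{n,m}|+\max_{0\le j\le n}|\zeta_{n,j}|=o(u_n)\qquad\text{along }\cN.
\end{equation}
Together with \eqref{maxU} this proves the claim.

\subsubsection{The divergent case}

We use the following result \cite[Theorem 2]{KM}. If $\psi:\N\to[0,\infty)$ and $\cC(\psi)=\infty$, then for almost every $T\in[0,1]$ the inequality $|T-i/n|\le\psi(n)/n$ has infinitely many solutions in integers $0\le i\le n$.

For $\epsilon>0$ let $W_\epsilon$ be the set of irrational $T\in(0,1)$ with $\delta_n(T)\le\epsilon\psi(n)$ infinitely often. By the quoted result, applied to $\epsilon\psi$, almost every $T$ satisfies $T\in W_\epsilon$ or $1-T\in W_\epsilon$. So $W_\epsilon$ has measure at least $1/2$, and so does the decreasing intersection $W=\bigcap_\epsilon W_\epsilon$.

Fix $T\in W$ and $z\ne0$. Along a deterministic subsequence of $\cN$ we have $\delta_n(T)/\psi(n)\to0$, and hence $|y_n(T,z)|/u_n\to\infty$. Also $|y_n(T,z)|\ge|z|n^{1/\alpha}$. Adding the jump $(T,z)$ to $L$ changes $Y_{n,i}$, for $i=\lceil nT\rceil$, into $Y_{n,i}+y_n(T,z)$. As $Y_{n,i}$ has a fixed law, $|Y_{n,i}+y_n(T,z)|/u_n\to\infty$ in probability along the subsequence. For the modified process, the upper limit in the theorem is thus infinite almost surely.

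Let $A$ be the event that this upper limit is finite for the original process. The Mecke equation \cite[Theorem 4.1]{LaP} for the jump measure of $L$ gives
\[
\E\big[1_A\,\#\{m:T_m\in W\}\big]=0 .
\]
The count is almost surely infinite, so $\PP(A)=0$. \qed

\subsection{Proof of Theorem \ref{th1}}

If $f$ is bounded near infinity, then (a) implies (b), and Lemma \ref{lem2} gives the convergence. For such $f$ only Section \ref{secloc} is needed. In the other case $g_K=f1_{\{|x|>K\}}$ is an unbounded element of $\mathcal G$ for all large $K$. The number $u(t)=\sup\{x\ge0:g_K(x)\le t\}$ is then finite, and
\begin{equation}\label{ut}
c\,u(t)^{-\alpha}\le\PP(g_K(Y)>t)\le C\,u(t)^{-\alpha}.
\end{equation}
For any non-increasing $P\ge0$ and any $\lambda>0$, the series $\sum_n(nP(\lambda n))^\kappa$ converges if and only if $\int_1^\infty(tP(t))^\kappa dt<\infty$. Its convergence therefore does not depend on $\lambda$, and it implies $P(t)\le Ct^{-1-1/\kappa}$ for large $t$.

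\subsubsection{Sufficiency}

Assume (a) and (b). We claim that
\begin{equation}\label{gK}
\limsup_nV_n(g_K)\le C\,\E[g_K(Y)]<\infty,
\end{equation}
with $C$ independent of $K$. For $d\ge0$ this is Lemma \ref{lem3}(i). For $d<0$, condition \eqref{crit} shows that $f(Y)$ has a finite moment of some order $a>1$. By \eqref{sandwich} and \eqref{ut}, relation \eqref{maxzeta} holds with $\cN=\N$ and $u_n=u(\lambda n)$, for every $\lambda>0$. Thus $\max_jg_K(2^{k+1}\zeta_{n,j})=o(n)$, and Lemma \ref{lem3}(ii) with $\mathcal J_n=\emptyset$ gives \eqref{gK}.

Now apply Lemma \ref{lem2} to $f-g_K\in L^2(\R)$ and let $K\to\infty$.

\subsubsection{Necessity of (b)}

Assume that (a) holds and (b) fails. If $d\ge0$, then $\liminf_nV_n(f)\ge\E[f(Y)\wedge\lambda]$ for all $\lambda$ by Lemma \ref{lem2}, so $V_n(f)\to\infty$.

Let $d<0$. By (a), the function $f-g_K$ satisfies \eqref{crit}, so $g_K$ does not. Put $u_n=u(\lambda n)$ and $\psi(n)=(nu_n^{-\alpha})^\kappa$. Then $\sum_n\psi(n)=\infty$. The sequence $(u_n)$ is non-decreasing and $\sum_{N<n\le2N}\varphi(n)/n\ge cN$. Therefore
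\[
\sum_{N<n\le2N}\frac{\varphi(n)}n\psi(n)\ge cN(Nu_{2N}^{-\alpha})^\kappa\ge c\sum_{2N<n\le4N}\psi(n),
\]
and $\cC(\psi)=\infty$ by \eqref{sandwich}. By Theorem \ref{th2}, infinitely often some $|Y_{n,i}|$ exceeds $u_n$, and then $V_n(f)>\lambda$. Since $\lambda$ is arbitrary, we are done.

\subsubsection{Necessity of (a)}\label{secloc}

Suppose that $\int_{-K}^Kf^2=\infty$, and fix $\lambda>0$. The sets $B_n=\{|x|\le K:f(x)>\lambda n\}$ decrease, and $\mu_N=\sum_{n\le N}n|B_n|\to\infty$. Let $E_{n,i}=\{Y_{n,i}\in B_n\}$. Let $Q_N$ be the number of these events that occur, among those with $rk\le i\le n\le N$ and $\gcd(i,n)=1$. It suffices to show that $Q_N\to\infty$ almost surely.

We have $c|B_n|\le\PP(E_{n,i})\le C|B_n|$. Partial summation and $\sum_{n\le N}\varphi(n)\ge cN^2$ give $\E Q_N\ge c\mu_N$ for large $N$. Distinct index pairs give distinct fractions. If $i/n<j/n'$, then the part of $Y_{n',j}$ generated by $L$ after time $i/n$ is stable with scale at least $c\min\{1,j-in'/n\}^H$. It is independent of the past, so
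\[
\PP(E_{n,i}\cap E_{n',j})\le C|B_n||B_{n'}|\Big(1+\Big(\frac n{jn-in'}\Big)^H\Big).
\]
For fixed $n,n',j$, the numbers $jn-in'$ are at most $n$ distinct positive integers. As $H<1$, the sum of the last factor over $i$ is at most $Cn$. Thus $\E Q_N^2\le\E Q_N+C\mu_N^2$, and $Q_N/\E Q_N$ is bounded in $L^2$.

We next show that $Q_N/\E Q_N\to1$ weakly in $L^2(\sigma(L))$. Let $\chi=\exp(\mathrm i\int\phi\,dL)$, where $\phi$ is a step function with compact support. Such variables span a dense subspace. Put $\Theta_{n,i}(v)=\E[(\chi-\E\chi)e^{\mathrm ivY_{n,i}}]$. The form of the stable characteristic function and the inequality $\big||a+b|^\alpha-|a|^\alpha-|b|^\alpha\big|\le C|ab|^{\alpha/2}$ give, as in \cite{PTA},
\[
|\Theta_{n,i}(v)|\le C\min\Big\{e^{-c|v|^\alpha},\ |v|^{\alpha/2}n^{-1/2}\int_0^{Cn}|h(x)|^{\alpha/2}dx\Big\}.
\]
The second bound tends to $0$ because $|h|^{\alpha/2}\in L^2(\R)$. Hence $\max_i\int|\Theta_{n,i}|\to0$. By Fourier inversion, $\E[(\chi-\E\chi)1_{E_{n,i}}]=o(|B_n|)$ uniformly in $i$. This proves the weak convergence.

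On the event $A=\{\sup_NQ_N<\infty\}$ we have $Q_N/\E Q_N\to0$. By uniform integrability, $\PP(A)=\lim_N\E[1_AQ_N]/\E Q_N=0$.

\medskip
Finally, for $f=f_p$ condition (a) means $p>-1/2$, and given (a), condition (b) means $p<p^\star$. \qed

\subsection{Proof of Theorem \ref{th3}}

(i) Put $v_n=n^{\tau/p}$, so that $v_n^{-\alpha}=n^{-1-\epsilon}$ for some $\epsilon>0$. Call a contribution to one of the cells $0,\dots,n$ large if its modulus exceeds $v_n$. Each cell has a Poisson number of large contributions, with mean $Cn^{-1-\epsilon}$. By the Borel--Cantelli lemma there is an integer $K_0$ such that, almost surely for all large $n$:
\begin{itemize}
\item there are at most $K_0$ large contributions;
\item the cells of any two of them are more than $rk$ apart;
\item all these cells lie in $[rk,n-rk]$.
\end{itemize}
Indeed, the failure probabilities are bounded by $Cn^{-\epsilon K_0}$, $Cn^{-1-2\epsilon}$ and $Cn^{-1-\epsilon}$. In particular, $J_n$ eventually has at most $K_0$ non-zero terms.

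Let $\mathcal J_n$ be the set of these cells, and define $\mathcal I_n$ as in Lemma \ref{lem3}. If $y$ is the large contribution to cell $j$, then Lemma \ref{lem4} and \eqref{maxU} give
\[
Y_{n,j+rl}=(-1)^l\binom kl y+O(v_n),\qquad 0\le l\le k.
\]
We have $v_n^p=o(n)$, and $\big||a+b|^p-|a|^p\big|\le\eta|a|^p+C_\eta|b|^p$ for every $\eta>0$. Hence
\[
\frac1n\sum_{i\in\mathcal I_n}|Y_{n,i}|^p=b_{p,k}J_n+o(1+J_n).
\]
For the other indices write $f_p=(f_p-g_K)+g_K$ with $g_K=f_p1_{\{|x|>K\}}$. The first function is bounded, and so is the size of $\mathcal I_n$. Its contribution therefore converges by Lemma \ref{lem2}. For $j\notin\mathcal J_n$ we have $|\zeta_{n,j}|\le8v_n$, so Lemma \ref{lem3}(ii) applies to $g_K$. Letting $K\to\infty$ gives $n^{-1}\sum_{i\notin\mathcal I_n}|Y_{n,i}|^p\to\E|Y|^p$, and \eqref{expansion} follows.

(ii) Take $u_n=n^{1/p}$ in Theorem \ref{th2}, so that $\psi(n)=n^{-\beta}1_\cN(n)$. If $\cC_\beta(\cN)=\infty$, the claim follows from $V_n(f_p)\ge n^{-1}\max_i|Y_{n,i}|^p$. Otherwise \eqref{maxzeta} and the bound $K_0$ give $J_n\to0$ along $\cN$, and we apply (i). \qed

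\subsection{Proof of Proposition \ref{prop1}}

Here $0<\beta\le1$. By Theorem \ref{th3} we need a set $\cN$ with $\cC_\beta(\cN)<\infty=\cC_\beta(\cN+1)$. Let $\epsilon(A)$ be the density of the integers that have a divisor in $(A,2A]$. Erd\H os \cite{E35} proved that $\epsilon(A)\to0$ as $A\to\infty$.

Fix $A\in\N$ and put $P=((2A)!)^2$. For $m\in\N$ let $M=(1+mP)P$ and
\[
\mathcal B_m=\{M/a:\ a\in\N,\ A<a\le2A\},\qquad w_m=\sum_{n\in\mathcal B_m}n^{-\beta}\ge A(M/A)^{-\beta}.
\]
These blocks are disjoint, since $1+mP$ is the largest divisor coprime to $P$ of any element of $\mathcal B_m$.

The sum of $\varphi(q)$ over all $q$ dividing some $n\in\mathcal B_m$ is the number of distinct fractions $i/n\in(0,1]$ with $n\in\mathcal B_m$. These fractions have the form $ia/M$, so their number is $M\epsilon(A)$. Therefore
\begin{equation}\label{block}
\cC_\beta(\mathcal B_m)\le M\epsilon(A)\big(M/(2A)\big)^{-1-\beta}\le4\epsilon(A)w_m .
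\end{equation}

Now let $e(m)=\sum_{n\in\mathcal B_m}\sum_{\pi|n+1}1/\pi$, where $\pi$ runs over primes. Every prime $\pi\le2A$ divides every $n\in\mathcal B_m$, so it does not occur in $e(m)$. For given $a$ and $\pi>2A$, we have $\pi\,|\,M/a+1$ for exactly one residue class of $m$ modulo $\pi$. Thus, as $R\to\infty$,
\[
\frac1R\sum_{m\le R}e(m)\le A\sum_{2A<\pi\le3P^2R}\frac1\pi\Big(\frac1\pi+\frac1R\Big)\le\frac12+o(1).
\]
So the indices $m$ with $e(m)\le3/4$ have positive lower density. For these indices, $\varphi(n+1)\ge(n+1)/4$ for all $n\in\mathcal B_m$. Since $w_m$ is of exact order $m^{-\beta}$, their weights tend to $0$ and have an infinite sum. We can therefore select finitely many such blocks, with elements as large as we wish and total weight in $[1,2]$.

Carry out this selection successively for $A_1,A_2,\dots$ with $\sum_l\epsilon(A_l)<\infty$, each time beyond all integers already used. Let $\cN$ be the union of the selected blocks. By subadditivity and \eqref{block}, $\cC_\beta(\cN)\le8\sum_l\epsilon(A_l)<\infty$. By \eqref{sandwich}, $\cC_\beta(\cN+1)\ge\frac18\sum_{n\in\cN}n^{-\beta}=\infty$. \qed

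\subsection{Proof of Theorem \ref{th4}}

We condition on the sizes $(z_m)$, and constants may now depend on them. Recall that $0<\beta\le1$. Fix $x>0$ and put $c_m=x^{-\alpha\kappa/p}|z_m|^{\alpha\kappa}$. By \eqref{dioph},
\[
Q_N:=\#\{(n,m):n\le N,\ |y_{n,m}|^p>xn\}=\#\{(n,m):n\le N,\ \delta_n(T_m)<c_mn^{-\beta}\}.
\]

\subsubsection{Counting the approximations}

We prove that, almost surely,
\begin{equation}\label{count}
Q_N/\Psi(N)\to\sum_mc_m=x^{-\alpha\kappa/p}S.
\end{equation}
For one jump this is a result of the type proved by Schmidt \cite{S}. We follow his method and keep track of $c_m$, in order to sum over all jumps.

Write $\Psi=\Psi(N)$ and $G=\Psi^{1/2}$. Fix $m$, and let $\ell_n=\min\{1,c_mn^{-\beta}\}/n$. The $m$th jump contributes to $Q_N$ the number $Q$ of pairs $1\le i\le n\le N$ with $T_m\in(i/n-\ell_n,i/n]$. Let $Q'$ count only the pairs with $\gcd(i,n)\le G$. The means $\mu$ and $\mu'$ of $Q$ and $Q'$ satisfy $\mu\le c_m\Psi$ and
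\[
0\le\mu-\mu'\le\sum_{g>G}\ \sum_{n\le N,\ g|n}\frac ng\,\ell_n\le Cc_mG^{-\beta}\Psi .
\]

The overlap of the intervals indexed by $(i,n)$ and $(j,n')$ has length $w(i/n-j/n')$. Here $w$ is non-decreasing on $(-\infty,0]$, non-increasing on $[0,\infty)$, and has integral $\ell_n\ell_{n'}$. With $g=\gcd(n,n')$, the differences $i/n-j/n'$ are multiples of $g/(nn')$, and each value occurs at most $g$ times. The non-zero differences therefore contribute at most $nn'\ell_n\ell_{n'}$. As for the zero differences, a pair $(i,n)$ counted in $Q'$ has at most $G$ representations $i/n=j/n'$ with $n'\le n$. Hence $\E[Q'^2]\le\mu^2+2G\mu$, and
\[
\operatorname{var}(Q')\le2\mu(\mu-\mu')+2G\mu\le C(c_m+c_m^2)\Psi^{2-\beta/2}.
\]

Summing over the independent times $T_m$ gives
\[
\E|Q_N-\E Q_N|\le C\,\Psi(N)^{1-\beta/4}.
\]
Moreover $\E Q_N=\Psi(N)\sum_mc_m+O(1)$, since $c_mn^{-\beta}>1$ for only finitely many $(n,m)$. Let $N_j$ be the first $N$ with $\Psi(N)\ge j^{8/\beta}$. The Borel--Cantelli lemma gives \eqref{count} along $(N_j)$. The full statement follows because $Q_N$ is monotone and $\Psi(N_{j+1})/\Psi(N_j)\to1$.

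\subsubsection{Removing coincidences}

For $\epsilon>0$ let $P_n(\epsilon)$ be the number of pairs $m\ne m'$ with $|y_{n,m}|^p>\epsilon n$ and $|y_{n,m'}|^p>\epsilon n$. By independence, $\E P_n(\epsilon)\le Cn^{-2\beta}$. Since $\Psi(n)\ge n^{1-\beta}$, the series $\sum_nP_n(\epsilon)/\Psi(n)$ converges almost surely. Kronecker's lemma yields
\[
\sum_{n\le N}P_n(\epsilon)=o(\Psi(N)).
\]
Put $M_n=n^{-1}\max_m|y_{n,m}|^p$. Taking $\epsilon=x$, we obtain $\#\{n\le N:M_n>x\}=Q_N+o(\Psi(N))$. For all large $n$ with $P_n(\epsilon)=0$ we have
\[
M_n-n^{\tau-1}\le J_n\le M_n+K_0\epsilon,
\]
with $K_0$ from the proof of Theorem \ref{th3}. We use these relations and \eqref{count} for all rational $x$ and $\epsilon$. The limit in \eqref{count} is continuous in $x$. So, almost surely for all $x>0$,
\begin{equation}\label{countJ}
\frac{\#\{n\le N:\ J_n>x\}}{\Psi(N)}\to x^{-\alpha\kappa/p}S .
\end{equation}
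The theorem follows from \eqref{expansion} and \eqref{countJ}, again by continuity in $x$. \qed

\subsection{Proof of Theorem \ref{th5}}

The convergence in (i) is Theorem \ref{th1} for $r=1,2$. If $-1/2<p<0$, then $\sum_nn\PP(|Y|^p>n^{1-\epsilon})<\infty$ for small $\epsilon>0$, and Lemma \ref{lem2} gives the rate.

In (ii) and (iii), neither $J_n$ nor $b_{p,k}$ depends on $r$. Hence \eqref{expansion} yields
\[
\widehat H_n=\frac1p\log_2\frac{2^{pH}m_{p,k}+b_{p,k}J_n}{m_{p,k}+b_{p,k}J_n}+o(1).
\]
As a function of $J_n$, the main term is a decreasing homeomorphism from $[0,\infty]$ onto $[0,H]$. By Theorem \ref{th3}, $J_n\to0$ along $\cN$ if $\cC_\beta(\cN)<\infty$, and $\limsup_{n\in\cN}J_n=\infty$ otherwise. This proves (ii).

In case (iii), the limit in \eqref{countJ} is strictly decreasing in $x$ and $\Psi(N)\to\infty$. So $J_n$ visits every open subinterval of $(0,\infty)$ infinitely often, which identifies the set of limit points. The main term is smaller than $v$ exactly when
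\[
J_n>\frac{m_{p,k}\,(2^{pH}-2^{pv})}{b_{p,k}\,(2^{pv}-1)},
\]
and the counting formula follows from \eqref{countJ} and continuity in $v$. \qed

\end{document}
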